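# On the Resolution of Robust Kernel Goodness-of-Fit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel goodness-of-fit test can be made to tolerate a proportion $\epsilon$ of outliers by enlarging its null hypothesis to a kernel Stein discrepancy (KSD) ball. The ball also contains unintended alternatives, and one may hope to expel any given one by choosing the kernel well. We ask how far from the model, in total variation, a distribution can be while lying in the ball of *every* kernel. In one dimension the answer is $\epsilon$, which is the best possible. For scalar kernels in dimension $d\ge2$, we show that it is $(1+o(1))\sqrt{d/8}\,\epsilon\log(1/\epsilon)$ as $\epsilon\to0$. The lower bound holds for every model, and the upper bound holds under a dissipativity condition. For the standard Gaussian model, the answer is $\min\{1,\ d\epsilon+\sqrt d\,\epsilon\log(1/\epsilon)\}$ up to absolute constants, for all $d\ge2$ and all $\epsilon$. Matrix-valued kernels restore the value $\epsilon$ in every dimension.

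## 1. Introduction

Goodness-of-fit tests assess whether observations from an unknown distribution $Q$ are compatible with a model $P$. Tests based on the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) use only the score function of $P$, so they apply to unnormalized models.

Real data contain outliers, which should not on their own lead to rejection. Liu and Briol (2025) address this by testing whether $Q$ lies in a KSD ball around $P$. They tilt the kernel to make the Stein kernel bounded, and they find the smallest radius at which the ball contains all $\epsilon$-contaminations of $P$ in the sense of Huber (1964). Kernel balls also appear in robust two-sample testing (Sun and Zou, 2023), equivalence testing (Liu and Gandy, 2026) and robust optimization (Dellaporta et al., 2026).

As Liu and Briol note, the ball contains more than the contaminations, and the test has no power against the surplus. This surplus depends on the kernel. It is therefore natural to expect that tuning the weight, learning the kernel, or aggregating over kernels (Schrab et al., 2022) would remove any alternative that is far from $P$.

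As an example of how this fails, take $P=\mathcal N(0,I_{50})$ and $\epsilon=0.1$. The distribution $Q=\mathcal N(0,3I_{50})$ is at total variation distance more than $0.97$ from $P$. We will see that it lies in the KSD ball of every scalar kernel, including kernels designed with full knowledge of $Q$.

The closest existing results describe failures of particular classes of kernels. Gorham and Mackey (2017) show that rapidly decaying kernels can miss non-convergence, and Domingo-Enrich and Mroueh (2021) separate a fixed-kernel Stein discrepancy from one with learned features. In both cases the remedy is a richer choice of features. Indeed, under regularity conditions, bounded Stein kernels can separate $P$ from all other distributions (Barp et al., 2024). When samples from $P$ are available, a total variation null can be tested directly (Inouzhe, 2026). We know of no earlier study of what all robust KSD balls have in common.

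We call the total variation radius of their intersection the *resolution* of robust KSD testing. Table 1 summarizes our contributions, which are as follows.

1. In Section 3, we show that for scalar kernels and $d\ge2$, the resolution is not $O(\epsilon)$ for any model. We find its exact asymptotics for dissipative models. For the standard Gaussian, we find its order jointly in $d$ and $\epsilon$.
2. In Section 4, we show that the loss disappears for matrix-valued kernels, and for scalar kernels when $d=1$.

| Kernels | Model | Resolution | Result |
|---|---|---|---|
| Scalar, $d\ge2$ | Any | At least $\min\{1,\sqrt d\,\epsilon\}$ and $(1-o(1))\sqrt{d/8}\,\epsilon\log(1/\epsilon)$ | Theorem 1 |
| Scalar, $d\ge2$ | Dissipative | $(1+o(1))\sqrt{d/8}\,\epsilon\log(1/\epsilon)$ | Theorem 2 |
| Scalar, $d\ge2$ | $\mathcal N(0,I_d)$ | $\asymp\min\{1,\ d\epsilon+\sqrt d\,\epsilon\log(1/\epsilon)\}$ | Theorem 3 |
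| Matrix-valued, or $d=1$ | Any | $\epsilon$ | Proposition 3 |

*Table 1: The resolution of robust KSD tests with contamination tolerance $\epsilon$.*

## 2. Background

We first fix notation. The Euclidean and Frobenius norms are both written $|\cdot|$, and $A:B=\sum_{ij}A_{ij}B_{ij}$. We write $a_\pm=\max(\pm a,0)$ and $\mathrm{TV}(Q,P)=\sup_A|Q(A)-P(A)|$. For a vector field $F$, $(\nabla F)_{ij}=\partial_jF_i$. The divergence of a matrix field is taken row by row.

Throughout, $P$ has a positive density $p\in\mathcal C^1(\mathbb R^d)$ with score $s_p=\nabla\log p$. The distribution $Q$ is an arbitrary Borel probability measure.

### 2.1 The Kernel Stein Discrepancy

The Langevin Stein operator is $\mathcal A_pf=\operatorname{div}(pf)/p$. A *scalar kernel* is a function $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is a continuously differentiable map from $\mathbb R^d$ to a real Hilbert space $\mathcal H$. Its *Stein feature* $\xi=(\xi_1,\dots,\xi_d)$ takes values in $\mathcal H^d$ and is given by
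$$\xi_j=\partial_j\Phi+s_{p,j}\Phi=\partial_j(p\Phi)/p. \tag{1}$$
The Stein kernel, the KSD and the supremum of the Stein kernel are
$$u_p(x,y)=\langle\xi(x),\xi(y)\rangle,\qquad D_k(Q,P)=\|\mathbb E_Q\xi\|,\qquad \tau_k=\sup_x\|\xi(x)\|^2 .$$

We call $k$ *admissible* if $0<\tau_k<\infty$ and $D_k(P,P)=0$. This covers the tilted kernels $w(x)h(x-y)w(y)$ of Liu and Briol under their conditions. We assume no stationarity, product form or bandwidth.

### 2.2 Robust KSD Tests

Huber's model $\mathcal P(P;\epsilon)$ consists of the mixtures $(1-t)P+tQ'$ with $t\le\epsilon$ and $Q'$ arbitrary. Since $\mathbb E_P\xi=0$,
$$D_k\big((1-t)P+tQ',P\big)=t\,D_k(Q',P). \tag{2}$$
Taking $Q'$ to be a point mass shows that the smallest KSD ball containing $\mathcal P(P;\epsilon)$ is
$$\mathcal B_k(P;\epsilon)=\{Q:\ D_k(Q,P)\le\epsilon\,\tau_k^{1/2}\}.$$
This is the null hypothesis of Liu and Briol (2025, Section 4.2). If $\tau_k=\infty$, no ball of finite radius contains Huber's model, so nothing is lost by excluding such kernels.

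### 2.3 Resolution for Robust Testing

**Definition 1 (Critical tolerance and resolution).** The *critical tolerance* of $Q$ is
$$\rho(Q,P)=\sup_k D_k(Q,P)/\tau_k^{1/2},$$
where $k$ ranges over admissible scalar kernels. For $\epsilon\in(0,1)$, the *resolution* is
$$\omega_P(\epsilon)=\sup\{\mathrm{TV}(Q,P):\ \rho(Q,P)\le\epsilon\}.$$

Thus $\rho(Q,P)\le\epsilon$ means that $Q\in\bigcap_k\mathcal B_k(P;\epsilon)$. Contamination by a point mass shows that $\omega_P(\epsilon)\ge\epsilon$. The next result, proved in Appendix A.1, gives the statistical meaning of these quantities.

**Proposition 1.** *Let $\alpha,\epsilon\in(0,1)$.*

1. *If $\rho(Q,P)\le\epsilon$, then every level-$\alpha$ test of a ball $\mathcal B_k(P;\epsilon)$ has power at most $\alpha$ against $Q$. This remains true if $k$ is chosen from independent data, or if countably many kernels are combined by a Bonferroni correction.*
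2. *There is a single Bonferroni combination of such tests which has level $\alpha$ at every sample size and is consistent against every $Q$ with $\rho(Q,P)>\epsilon$.*

So $\omega_P(\epsilon)$ is the distance beyond which every alternative can be detected, given unlimited data and a free choice of kernel.

## 3. The (Limited) Resolution of Tests with Scalar Kernels

We give a lower bound for all models in Section 3.1 and a matching upper bound in Section 3.2. Section 3.3 lets the dimension grow.

### 3.1 Scalar Kernels Miss Distant Alternatives for Every Model

Our first result requires nothing further of $P$. Its proof is in Appendix A.2.

**Theorem 1.** *Let $d\ge2$ and $\epsilon\in(0,1)$. Then $\omega_P(\epsilon)\ge\min\{1,\sqrt d\,\epsilon\}$. If $\kappa:=\epsilon\sqrt{d/2}<1/2$, then also*
$$\omega_P(\epsilon)\ \ge\ \frac\kappa2\log\frac{1-\kappa}{\kappa}.$$
*Both bounds remain true if $Q$ is required to have a bounded, positive and smooth density with respect to $P$.*

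In particular, $\omega_P(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$, already in the plane. Moreover, once $\epsilon\ge d^{-1/2}$, there are distributions at distance arbitrarily close to one from $P$ that belong to all the balls.

**Remark 1 (Source of the loss).** By (1), a bound on $\tau_k$ constrains every partial derivative of $p\Phi$, whereas the Stein operator uses only a divergence. For $d\ge2$, not every bounded function is the divergence of a Lipschitz vector field (McMullen, 1998; Bourgain and Brezis, 2003). This is a dual form of the non-inequality of Ornstein (1962). The logarithm measures how much of this obstruction survives the constraint $Q\ge0$.

**Remark 2 (Calibration).** Suppose $\rho(Q,P)<\epsilon$ and fix any admissible kernel. By the law of large numbers, the empirical KSD is eventually below $\epsilon\tau_k^{1/2}$ almost surely. The statistic of Liu and Briol is then zero, so their test does not reject, whichever bootstrap is used. If $Q$ has full support, the same holds with their estimate $\max_iu_p(X_i,X_i)$ of $\tau_k$, because that estimate is then consistent.

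### 3.2 The Logarithmic Loss is Exact for Dissipative Models

**Assumption 1.** *There are $\beta\ge0$ and $c_1,c_2,c_3>0$ such that, for all $x$,*
$$|s_p(x)|\le c_1(1+|x|)^\beta,\qquad x^\top s_p(x)\le c_2-c_3|x|^{1+\beta}.$$

This holds for finite Gaussian mixtures, Gaussian–Bernoulli restricted Boltzmann machines, and densities proportional to $\exp(-|x|^a)$ with $a\ge2$. Our main result is proved in Appendix A.3.

**Theorem 2.** *Let $d\ge2$ and suppose Assumption 1 holds. Then*
$$\lim_{\epsilon\to0}\ \frac{\omega_P(\epsilon)}{\epsilon\log(1/\epsilon)}\ =\ \sqrt{\frac d8}.$$

The limit depends on the model only through its dimension. In particular, multimodality affects only the lower-order terms.

**Remark 3 (Tilted stationary kernels).** Restricting the class of kernels can only increase the resolution, so Theorem 1 applies to the tilted kernels of Liu and Briol. Conversely, if only tilted inverse multiquadric kernels are allowed, the resolution is at most $(1+o(1))(d/\sqrt8)\,\epsilon\log(1/\epsilon)$; see the end of Appendix A.3. For fixed $d$, that class therefore already attains the order $\epsilon\log(1/\epsilon)$.

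**Remark 4 (Connection to constancy lemmas).** The proof rests on a quantitative form of the strong constancy lemma of Allard (1986). That lemma says that a non-negative function is nearly constant in $L^1$ if its gradient is the divergence of a matrix field with small $L^1$ norm. See De Philippis and Rindler (2016) and Arroyo-Rabasa and Aussedat (2026) for related rigidity results. Lemma 4 below gives a version with the leading constant needed for Theorem 2.

### 3.3 Gaussian Models in High Dimension

The alternatives behind Theorem 1 oscillate rapidly. In high dimension, very ordinary alternatives are missed too. The next two results are proved in Appendix A.4.

**Proposition 2.** *Let $d\ge3$ and $P=\mathcal N(0,I_d)$. For all $\mu\in\mathbb R^d$ and $\sigma>0$,*
$$\rho\big(\mathcal N(\mu,\sigma^2I_d),P\big)\ \le\ \frac{|\mu|/\sigma+|1-\sigma^{-2}|}{\sqrt{d-2}}.$$

Mean shifts of size $\epsilon\sqrt{d-2}$ are therefore invisible even when their direction is known. If $d\ge2+\epsilon^{-2}$, every inflation of the variance is invisible, however large.

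The example in the introduction follows because $2/3<0.1\sqrt{48}$. Its total variation distance is at least one minus the Hellinger affinity, that is, at least $1-(\sqrt3/2)^{25}>0.97$.

These two mechanisms account for the whole loss.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $P=\mathcal N(0,I_d)$, all $d\ge2$ and all $\epsilon\in(0,1)$,*
$$c\ \le\ \frac{\omega_P(\epsilon)}{\min\{1,\ d\epsilon+\sqrt d\,\epsilon\log(1/\epsilon)\}}\ \le\ C.$$

**Remark 5 (Connection to robust estimation).** A loss of $\sqrt d$ is familiar for particular procedures, such as the geometric median (Lai et al., 2016). Here the loss is $d$, and it persists after optimizing over all scalar kernels. To detect every alternative at a small fixed distance, the tolerated proportion of outliers must be $O(1/d)$.

## 4. Optimal Resolution with Matrix-Valued Kernels

Barp et al. (2019) define the KSD for matrix-valued kernels $K_{ij}(x,y)=\langle\Phi_i(x),\Phi_j(y)\rangle$. The Stein feature is now $\xi=\sum_j\partial_j(p\Phi_j)/p$, and scalar kernels correspond to $K=kI_d$. Define admissibility, $\rho^{\rm mat}$ and $\omega_P^{\rm mat}$ as before. Proposition 1 holds for this class with the same proof.

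**Proposition 3.** *For all $d\ge1$ and all $P$ and $Q$, we have $\rho^{\rm mat}(Q,P)\ge\mathrm{TV}(Q,P)$. Hence $\omega^{\rm mat}_P(\epsilon)=\epsilon$. In particular, $\omega_P(\epsilon)=\epsilon$ when $d=1$.*

The proof, in Appendix A.5, is the classical device of solving a Stein equation. It uses only kernels of the form $f(x)f(y)^\top$. The losses in Section 3 are thus caused by the restriction $K=kI_d$, and are not inherent to the Langevin operator or to KSD balls.

## 5. Conclusion and Discussion

We determined how much of the conservativeness of robust KSD tests can be removed by choosing the kernel. Scalar kernels lose a factor $\sqrt{d/8}\log(1/\epsilon)$ in resolution as $\epsilon\to0$ whenever $d\ge2$. For Gaussian models they also lose a factor of order $d$. Matrix-valued kernels lose nothing.

Our results concern detectability with unlimited data. The test in Proposition 1 establishes existence and is not a practical algorithm. Finding a tractable family of matrix-valued kernels with near-optimal resolution, together with sample-size guarantees, remains open. So does extending Theorem 3 to strongly log-concave models.

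---

# Appendix

## A. Proofs of Theoretical Results

### A.1 Proof of Proposition 1

If $\rho(Q,P)\le\epsilon$, then $Q$ belongs to the null hypothesis of each test. The first claim follows by conditioning on the independent data, or by a union bound.

For the second claim, normalize the admissible kernels so that $\tau_k=1$. Their Stein kernels form a subset of $\mathcal C(\mathbb R^{2d})$, which is separable and metrizable under locally uniform convergence. Choose $k_1,k_2,\dots$ whose Stein kernels are dense in this subset. Since $D_k^2(Q,P)=\iint u_p\,dQ\,dQ$, bounded convergence gives $\rho(Q,P)=\sup_mD_{k_m}(Q,P)$ for every $Q$.

Let $\hat Q_n$ be the empirical measure. Reject if $D_{k_m}(\hat Q_n,P)>\epsilon+\sqrt{2^m/(\alpha n)}$ for some $m$. We have $\mathbb E\|\mathbb E_{\hat Q_n}\xi-\mathbb E_Q\xi\|^2\le1/n$. By Chebyshev's inequality, the $m$-th test has level $2^{-m}\alpha$ and is consistent when $D_{k_m}(Q,P)>\epsilon$. ∎

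### A.2 Proof of Theorem 1 and Related Preliminary Results

*Overview of proof.* Lemma 1 turns a martingale into a density by letting successive increments oscillate at widely separated frequencies. This device goes back to Bourgain (1983); see also Geiss et al. (2010). We apply it to two martingales. The second is a variant of the staircase laminates of Conti et al. (2005), which Cassese (2025) treats in martingale form.

Let $U_1,\dots,U_n$ be independent and uniform on $\mathbb R/\mathbb Z\cong[0,1)$. Give each $U_m$ a *label* $i_m\in\{1,\dots,d\}$. For a function $f$ of $U=(U_1,\dots,U_n)$, write
$$\Delta_mf=\mathbb E[f\mid U_1,\dots,U_m]-\mathbb E[f\mid U_1,\dots,U_{m-1}].$$

**Lemma 1.** *Let $f,S_1,\dots,S_d$ be bounded functions of $U$ with $f\ge0$, $\mathbb Ef=1$ and $\Delta_mS_{i_m}=\Delta_mf$ for every $m$. Suppose that*
$$\Gamma:=\sup_{|a|\le1}\mathbb E\Big(\sum_ja_j^2S_j^2\Big)^{1/2}\le\epsilon .$$
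*Then $\omega_P(\epsilon)\ge\frac12\mathbb E|f-1|$, even if $dQ/dP$ is required to be a positive trigonometric polynomial.*

#### A.2.1 Proof of Lemma 1

Suppose first that $f$ and the $S_j$ are trigonometric polynomials. For an integer $N$, put
$$\theta_N(x)=(Nx_{i_1},N^2x_{i_2},\dots,N^nx_{i_n})\bmod1 .$$
Let $\ell\in\mathbb Z^n\setminus\{0\}$ have last non-zero entry $\ell_m$. Then $e^{2\pi\mathrm i\ell^\top\theta_N(x)}=e^{\mathrm i\zeta^\top x}$, where $|\zeta|\to\infty$ and $\zeta/|\zeta|\to\pm e_{i_m}$ as $N\to\infty$.

By the Riemann–Lebesgue lemma, the law of $\theta_N$ under $P$ converges weakly to that of $U$. Define $Q_N=z_N^{-1}f(\theta_N)P$, where $z_N=\mathbb E_Pf(\theta_N)\to1$. Then $\mathrm{TV}(Q_N,P)\to\frac12\mathbb E|f-1|$.

Take any admissible $k$ with $\tau_k=1$, and put $g_j(\zeta)=\mathbb E_P[e^{\mathrm i\zeta^\top X}\xi_j(X)]$, in the complexification of $\mathcal H$. Then $g_j(0)=0$ and $\sum_j\|g_j(\zeta)\|^2\le1$. By (1), $p\xi$ is an integrable gradient, so $\zeta_lg_j(\zeta)=\zeta_jg_l(\zeta)$ for all $j,l$. Summing squared norms over $l$ gives
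$$\|g_j(\zeta)\|\le|\zeta_j|/|\zeta|. \tag{3}$$

The operator $\Delta_m$ is the Fourier projection onto the frequencies whose last non-zero entry is the $m$-th. Hence $f-S_j$ is a constant plus finitely many characters for which $i_m\ne j$. For each of these characters, the right side of (3) tends to zero. Therefore
$$z_N\mathbb E_{Q_N}\xi_j=\mathbb E_P[S_j(\theta_N)\xi_j]+o(1),$$
where the error is *uniform in $k$*.

For $|a|\le1$, the Cauchy–Schwarz inequality and $\|\xi\|\le1$ give
$$\sum_j|a_j|\,\big\|\mathbb E_P[S_j(\theta_N)\xi_j]\big\|\le\mathbb E_P\Big(\sum_ja_j^2S_j(\theta_N)^2\Big)^{1/2}.$$
The right side is Lipschitz in $a$, uniformly in $N$, so it converges uniformly in $a$. Taking the supremum over $a$ and $k$ yields $\limsup_N\rho(Q_N,P)\le\Gamma$.

In general, convolve $f$ and the $S_j$ with a product Fejér kernel. This preserves positivity and means, commutes with each $\Delta_m$, and changes $\Gamma$ and $\mathbb E|f-1|$ by arbitrarily little.

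Finally, fix $t<1$ and replace $Q_N$ by $(1-t)P+tQ_N$. By (2), this multiplies both $\rho$ and $\mathrm{TV}$ by $t$. For a fine enough Fejér kernel and large $N$, the critical tolerance is then below $\epsilon$. Let $t\uparrow1$. ∎

#### A.2.2 Proof of Theorem 1

*First bound.* Let $\gamma=\min\{1,\sqrt d\,\epsilon\}$, $n=d$ and $i_m=m$. For $s\in(0,1)$, set
$$S_j=\frac{\gamma}{ds}\mathbf 1\{U_j\le s\},\qquad f=1-\gamma+\sum_jS_j .$$
Then $\Delta_jS_j=\Delta_jf$ and $\Gamma\le\sup_a\sum_j|a_j|\gamma/d\le\epsilon$. Also $\frac12\mathbb E|f-1|=\mathbb E(1-f)_+\ge\gamma(1-s)^d$. Apply Lemma 1 and let $s\to0$.

*Second bound.* Use a first variable $U_0$, with label $1$, to generate $J$ uniform on $\{1,\dots,d\}$. Indices are read modulo $d$. Follow it with variables $U_{l,j}$, for $1\le l\le n$ and $1\le j\le d$, in lexicographic order. The variable $U_{l,j}$ has label $j$.

Put $J_l=J$ for odd $l$ and $J_l=J+1$ for even $l$. Let $h=(1-2\kappa)/n$ and $t_l=\kappa+lh$. Define the martingale
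$$M_0=\kappa,\qquad M_l=M_{l-1}\frac{t_l}{t_{l-1}}\,\mathbf 1\{U_{l,J_l}\le t_{l-1}/t_l\}.$$
It is independent of $J$. The variable $M_l$ equals $t_l$ with probability $\kappa/t_l$ and is zero otherwise. With $A_j=\mathbf 1\{J=j\}-\mathbf 1\{J+1=j\}$, set
$$Y=\sum_{l=1}^n(-1)^{l-1}(M_l-M_{l-1}),\qquad f=1+\kappa A_1+Y,\qquad S_j=A_jM_n .$$

We check the hypotheses of Lemma 1. Clearly $\mathbb Ef=1$. The increments of $f$ and $S_1$ at $U_0$ both equal $\kappa A_1$. The increments of $f$ and $S_j$ at $U_{l,j}$ are $\mathbf 1\{J_l=j\}(M_l-M_{l-1})$ multiplied by $(-1)^{l-1}$ and by $A_j$, respectively. These factors agree on $\{J_l=j\}$, because $J\ne J+1$ when $d\ge2$. Moreover,
$$\Gamma=\kappa\sup_{|a|\le1}\mathbb E\sqrt{a_J^2+a_{J+1}^2}\le\kappa\sqrt{2/d}=\epsilon .$$

While $M$ is positive, the partial sums of $Y$ alternate between $h$ and $0$. If $M$ first vanishes at step $l$, then $Y=-t_{l-1}$ for odd $l$ and $Y=t_l$ for even $l$. Thus $Y\ge-(1-\kappa)$, which gives $f\ge0$.

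The variables $A_1$ and $Y$ are independent and centered, so Jensen's inequality gives
$$\tfrac12\mathbb E|f-1|\ge\tfrac12\mathbb E|Y|=\mathbb EY_-=\sum_{l\text{ odd}}t_{l-1}\Big(\frac\kappa{t_{l-1}}-\frac\kappa{t_l}\Big)=\kappa\sum_{l\text{ odd}}\frac h{t_l}.$$
As $n\to\infty$, the right side tends to $\frac\kappa2\int_\kappa^{1-\kappa}dt/t$. Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2 and Related Preliminary Results

*Overview of proof.* Theorem 1 gives the lower bound. The upper bound uses four lemmas.

- Lemma 2 converts membership in all the balls into a differential identity.
- Lemma 3 is an exponential integrability bound, and is the source of the constant $\sqrt8$.
- Lemma 4 deduces that $Q/p$ is nearly constant on a ball.
- Lemma 5 contains two standard facts used to join the balls together.

For a Radon measure $r$, let $r_a$ denote the Lebesgue density of its absolutely continuous part. If $r=Q/p$, then
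$$\mathrm{TV}(Q,P)=\int(1-r_a)_+\,dP. \tag{4}$$

**Lemma 2.** *Suppose $\rho(Q,P)\le\epsilon$. Put $r=Q/p$ and $\eta=\sqrt d\,\epsilon$. There is a matrix-valued Radon measure $\Sigma$ with $\int p\,d|\Sigma|\le\eta$ and*
$$\int\operatorname{div}F\,dr=\int\nabla F:d\Sigma\qquad\text{for all }F\in\mathcal C_c^1(\mathbb R^d;\mathbb R^d). \tag{5}$$
*In particular, $\nabla r=\operatorname{div}\Sigma$ as distributions.*

Let $\mathbb T=\mathbb R^d/(8\mathbb Z)^d$. Let $Z=\nabla^2\Delta^{-1}$ be the operator on $\mathbb T$ with Fourier multiplier $\zeta\zeta^\top/|\zeta|^2$, set to zero at $\zeta=0$.

**Lemma 3.** *For $0<b<\sqrt8$, there is $C=C(d,b)$ such that $\int_{\mathbb T}e^{b|Zg|}\le C$ for all measurable $g:\mathbb T\to[0,1]$.*

**Lemma 4.** *Let $0<b<\sqrt8$ and $0<\delta<1$. Let $\varphi$ be a smooth radial probability density supported in $B(0,\delta)$. Suppose that a non-negative Radon measure $r$ and a matrix-valued Radon measure $\Sigma$ satisfy (5). Put $c=\int\varphi\,dr$ and $\sigma=|\Sigma|(\bar B(0,1+\delta))$. Then, for all $t\ge0$,*
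$$\int_{B(0,1)}(c-r_a)_+\,dx\le(t+C)\sigma+Cc\,e^{-bt},$$
*where $C$ depends only on $d,b,\delta$ and $\varphi$.*

**Lemma 5.** *(i) Let $u\in\mathcal C_c^1$ have integral zero and support in an open cube of side $L$. Then $u=\operatorname{div}F$ for some $F\in\mathcal C_c^1$ supported in that cube, with $\|\nabla F\|_\infty\le C_dL\|\nabla u\|_\infty$.*

*(ii) Under Assumption 1, there is $C$ such that every $v\in\mathcal C^1$ admits a constant $v_0$ with*
$$\int|v-v_0|\,dP\le C\int(1+|x|)^{-\beta}|\nabla v|\,dP .$$

#### A.3.1 Proof of Lemma 2

For $F\ne0$, take $\mathcal H=\mathbb R^d$ and $\Phi=F/p$. The Stein feature is $\xi=\nabla F/p$, and the kernel is admissible. Hence
$$\Big|\int\operatorname{div}F\,dr\Big|=|\operatorname{tr}\mathbb E_Q\xi|\le\sqrt d\,D_k(Q,P)\le\eta\,\|\nabla F/p\|_\infty .$$
Extend the functional $\nabla F/p\mapsto\int\operatorname{div}F\,dr$ to $\mathcal C_0(\mathbb R^d;\mathbb R^{d\times d})$ by the Hahn–Banach theorem. By the Riesz representation theorem, it is given by a measure of total mass at most $\eta$. Call this measure $p\Sigma$. ∎

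#### A.3.2 Proof of Lemma 3

We use the martingale representation of Bañuelos and Méndez-Hernández (2003) and the method of Burkholder (1991). Scalar estimates of the type (6) below are known; see Osękowski (2013). We include a short derivation.

By Fejér approximation and Fatou's lemma, we may assume that $g$ is a trigonometric polynomial. Put $f=2g-1$. Let $0<a<1$, and let $M$ be symmetric with operator norm at most one.

Let $W$ be Brownian motion on $\mathbb T$, started from the uniform law. For $0\le t\le t_0$, define
$$f_t=e^{(t_0-t)\Delta/2}f,\qquad X_t=f_t(W_t),\qquad h_t=\nabla f_t(W_t),\qquad Y_t=\int_0^t(Mh_s)^\top dW_s .$$
Then $|X_t|\le1$ and $dX_t=h_t^\top dW_t$.

The function $\phi(x)=(1-a|x|)e^{a|x|}$ is $\mathcal C^2$. On $[-1,1]$ it satisfies $1-a\le\phi\le1$ and $\phi''+2a|\phi'|+a^2\phi=0$. By Itô's formula, the drift of $\phi(X_t)e^{aY_t}$ is
$$\tfrac12e^{aY_t}\big(\phi''|h_t|^2+2a\phi'\,h_t^\top Mh_t+a^2\phi|Mh_t|^2\big)\le0 .$$
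The process is a non-negative supermartingale, so $\mathbb Ee^{aY_{t_0}}\le1/(1-a)$.

Testing against characters and using the Itô isometry gives
$$\mathbb E[Y_{t_0}\mid W_{t_0}]=\big((1-e^{t_0\Delta})(M:Zf)\big)(W_{t_0}).$$
Apply Jensen's inequality and let $t_0\to\infty$ to obtain
$$\int_{\mathbb T}e^{a\,M:Zf}\le\frac{8^d}{1-a}. \tag{6}$$

Now let $S$ be symmetric with $|S|=1$. Its extreme eigenvalues differ by at most $\sqrt2$. Hence $S=mI_d+M_S/\sqrt2$, where $|m|\le1$ and $M_S$ has operator norm at most one. Since $|\operatorname{tr}Zg|\le1$ and $Zf=2Zg$,
$$S:Zg\le1+(M_S:Zf)/\sqrt8 .$$
Choose a finite set $\mathcal S$ of such matrices with $\max_{S\in\mathcal S}S:A\ge a|A|$ for all symmetric $A$. Then
$$e^{\sqrt8a^2|Zg|}\le e^{\sqrt8}\sum_{S\in\mathcal S}e^{a\,M_S:Zf}.$$
Integrate, apply (6), and take $a^2=b/\sqrt8$. ∎

#### A.3.3 Proof of Lemma 4

Write $B=B(0,1)$ and $B'=\bar B(0,1+\delta)$. We may assume that $r$ and $\Sigma$ are smooth. Indeed, mollification preserves (5), and the mollifications of $r$ converge to $r_a$ almost everywhere. The corresponding values of $c$ converge, and those of $\sigma$ have upper limit at most $|\Sigma|(B')$.

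*Step 1: removing a harmonic part.* Regard $\Sigma'=\Sigma\mathbf 1_{B'}$ as a function on $\mathbb T$. Let $T=\Delta^{-1}\operatorname{div}\operatorname{div}$ be the adjoint of $Z$. By (5), $r-T\Sigma'$ is harmonic in the interior of $B'$. The mean value property gives
$$r-T\Sigma'=r*\varphi-(T\Sigma')*\varphi\qquad\text{on }B .$$
The last term is bounded by $\sigma\|Z\varphi\|_\infty$. Also $|\nabla(r*\varphi)|=|\Sigma*\nabla\varphi|\le C\sigma$ on $B$, and $(r*\varphi)(0)=c$. Therefore
$$|r-c-T\Sigma'|\le C\sigma\qquad\text{a.e. on }B. \tag{7}$$

*Step 2: truncation.* If $c\le8^{-d}\sigma$, the claim follows from $(c-r)_+\le c$. Otherwise, apply the Calderón–Zygmund decomposition at height $c$ (Stein, 1970, Chapter II). It gives $\Sigma'=G+G'$ and a set $\Omega$ with
$$\|G\|_\infty\le2^dc,\qquad\|G\|_1\le\sigma,\qquad|\Omega|\le C\sigma/c,\qquad\int_{\mathbb T\setminus\Omega}|TG'|\le C\sigma .$$
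The last bound applies because, away from the origin, the kernel of $T$ is the Hessian of the periodic Green function. The gradient of this kernel is $O(|x|^{-d-1})$.

On $\Omega$, use $(c-r)_+\le c$, which holds because $r\ge0$. Off $\Omega$, use (7). This gives
$$\int_B(c-r)_+\le C\sigma+\int_{\mathbb T}(TG)_- .$$

*Step 3: duality.* With $E=\{TG<0\}$,
$$\int_{\mathbb T}(TG)_-=-\int_{\mathbb T}G:Z\mathbf 1_E\le t\|G\|_1+\|G\|_\infty\int_{\mathbb T}(|Z\mathbf 1_E|-t)_+ .$$
Since $y_+\le e^{by}/b$, Lemma 3 bounds the right side by $t\sigma+Cce^{-bt}$. ∎

#### A.3.4 Proof of Lemma 5

(i) By scaling, take the cube to be $(0,1)^d$. Fix a smooth probability density $\vartheta$ with compact support in $(0,1)$. Put $u_0=u$ and $u_j=\vartheta(x_j)\int u_{j-1}\,dx_j$, so that $u_d=0$. Let $F_j$ be the primitive of $u_{j-1}-u_j$ in the variable $x_j$ that vanishes at $x_j=0$. Then $F$ is $\mathcal C^1$ and compactly supported, and its divergence telescopes to $u$. The gradient bound follows because $\|u\|_\infty\le\|\nabla u\|_\infty$.

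(ii) By Assumption 1, there is $R\ge1$ such that $\frac d{dt}\log(t^{d-1}p(t\theta))\le-c_3t^\beta/2$ for all $t\ge R$ and all unit vectors $\theta$. Hence
$$\int_s^\infty t^{d-1}p(t\theta)\,dt\le Cs^{-\beta}s^{d-1}p(s\theta)\qquad(s\ge R).$$
Integration along rays now proves the inequality, with $v_0=0$, for functions that vanish on $B(0,R)$.

In general, let $v_0$ be the Lebesgue average of $v$ over $B(0,2R)$. Let $\chi$ be a smooth cutoff, equal to one on $B(0,R)$ and supported in $B(0,2R)$. Apply the previous case to $(1-\chi)(v-v_0)$. The remaining terms are at most $C\int_{B(0,2R)}|v-v_0|\,dx$. The $L^1$ Poincaré inequality on that ball bounds them, since $p$ is bounded above and below there. ∎

#### A.3.5 Proof of Theorem 2

Let $\rho(Q,P)\le\epsilon$, and take $r,\Sigma,\eta$ from Lemma 2. We may assume $\eta\le1$. Fix $b<\sqrt8$, a small $\delta>0$, and $\varphi$ as in Lemma 4. Below, $C$ and $O(\cdot)$ depend only on $P$, while $C_\delta$ may also depend on $\delta$, $b$ and $\varphi$.

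*Step 1: local scales.* Put $\ell(x)=\delta(1+|x|^2)^{-\beta/2}$ and $B_x=B(x,\ell(x))$. Then $|\nabla\ell|\le\beta\delta$ and $\ell|s_p|\le C\delta$. Consequently, $\ell(y)/\ell(x)$ and $p(y)/p(x)$ are $1+O(\delta)$ when $|y-x|\le2\ell(x)$.

For $s\in[1,1+\delta]$, the set $\{x:|y-x|\le s\ell(x)\}$ lies between two balls centered at $y$ with radii $(1+O(\delta))\ell(y)$. Fubini's theorem therefore gives, for every non-negative Radon measure $\nu$,
$$\int\frac{\nu(\bar B(x,s\ell(x)))}{|B_x|}\,P(dx)=(1+O(\delta))\int p\,d\nu. \tag{8}$$
With $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$, define
$$c(x)=\int\varphi_{\ell(x)}(y-x)\,r(dy),\qquad\sigma(x)=\frac{|\Sigma|(\bar B(x,(1+\delta)\ell(x)))}{|B_x|}.$$
By (8), $\int\sigma\,dP\le(1+C\delta)\eta$.

*Step 2: the local averages are close to one.* Suppose $u\in\mathcal C_c^1$ has integral zero and is supported in $\bar B(x,2\delta\ell(x))$. For small $\delta$, this ball lies in an open cube contained in $B_x$. So (5) and Lemma 5(i) give
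$$\Big|\int u\,dr\Big|\le C\ell(x)^{d+1}\|\nabla u\|_\infty\,\sigma(x). \tag{9}$$
Taking $u(y)=\partial_{x_i}[\varphi_{\ell(x)}(y-x)]$ shows that $\ell|\nabla c|\le C_\delta\sigma$. By Lemma 5(ii), there is a constant $c_0$ with $\int|c-c_0|\,dP\le C_\delta\eta$.

To identify $c_0$, put $\psi_x(y)=\varphi_{\ell(y)}(y-x)p(y)$ and $m(x)=\int\psi_x(y)\,dy$. The function $\psi_x$ is supported in $\bar B(x,2\delta\ell(x))$, and
$$m(x)\le C_\delta p(x),\qquad\|\nabla\psi_x\|_\infty\le C_\delta p(x)\ell(x)^{-d-1}.$$
Apply (9) to $u=\psi_x-m(x)\varphi_{\ell(x)}(\cdot-x)$ to get
$$\Big|\int\psi_x\,dr-m(x)c(x)\Big|\le C_\delta\,p(x)\sigma(x).$$
Since $\int\psi_x(y)\,dx=p(y)$, we have $\iint\psi_x\,dr\,dx=1$ and $\int m\,dx=1$. Integrating the last display over $x$ gives $|1-\int mc\,dx|\le C_\delta\eta$. Also $|\int mc\,dx-c_0|\le C_\delta\int|c-c_0|\,dP$. Thus $|c_0-1|\le C_\delta\eta$, and
$$\int|c-1|\,dP\le C_\delta\eta. \tag{10}$$

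*Step 3: conclusion.* Lemma 4, rescaled to $B_x$, gives
$$\frac1{|B_x|}\int_{B_x}(1-r_a)_+\le|1-c(x)|+(t+C_\delta)\sigma(x)+C_\delta c(x)e^{-bt}.$$
Integrate against $P$, and use (4), (8) and (10):
$$\mathrm{TV}(Q,P)\le(1+C\delta)\,t\eta+C_\delta(\eta+e^{-bt}).$$
Choosing $t=b^{-1}\log(1/\eta)$ gives
$$\limsup_{\epsilon\to0}\frac{\omega_P(\epsilon)}{\epsilon\log(1/\epsilon)}\le\frac{(1+C\delta)\sqrt d}{b}.$$
Let $\delta\downarrow0$ and $b\uparrow\sqrt8$. Theorem 1 gives the matching lower limit. ∎

*Justification of Remark 3.* Let $F\in\mathcal C_c^1(\mathbb R^d;\mathbb R^d)$ and $w=F_i/p$. Let $h$ be an inverse multiquadric with $h(0)=1$. As $\lambda\to\infty$, the Stein kernel of $w(x)h((x-y)/\lambda)w(y)$ converges uniformly to that of $w(x)w(y)$. If $Q$ lies in all the corresponding balls, then $|\int\partial_iF_i\,dr|\le\epsilon\|\nabla F/p\|_\infty$. Summing over $i$ gives the conclusion of Lemma 2 with $\eta=d\epsilon$. The proof above uses the hypothesis on $Q$ only through that conclusion.

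### A.4 Proofs of Proposition 2 and Theorem 3

*Overview of proof.* Proposition 2 follows from a pointwise bound on the feature map by the Mills ratio. Together with Theorem 1, it gives the lower bound in Theorem 3. For the upper bound, we replace the Calderón–Zygmund decomposition by a dimension-free one.

In this section $P=\mathcal N(0,I_d)$, and unlabelled expectations and norms refer to $P$. Let $L=\Delta-x^\top\nabla$, and let $L^{-1}g$ be the centered solution of $Lu=g-\mathbb Eg$. We use the standard identities
$$\|Lu\|_2^2=\|\nabla^2u\|_2^2+\|\nabla u\|_2^2,\qquad\nabla^2Lu=(L-2)\nabla^2u. \tag{11}$$
Mehler's formula gives $|\nabla e^{tL}g|\le\sqrt{2/\pi}\,e^{-t}(1-e^{-2t})^{-1/2}\|g\|_\infty$. Integrating in $t$ yields
$$\|\nabla L^{-1}g\|_\infty\le\sqrt{\pi/2}\,\|g\|_\infty. \tag{12}$$
Let $T$ now denote the $L^2(P)$ adjoint of $\nabla^2L^{-1}$. By (11), it is a contraction from matrix fields to functions.

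**Lemma 6.** *For $\Sigma\in L^2(P;\mathbb R^{d\times d})$ and $\lambda>0$, we have $P(|T\Sigma|>\lambda)\le2\|\Sigma\|_1/\lambda$.*

The proof uses the obstacle method of Ouyang et al. (2026), which Chen et al. (2026) and Gutiérrez and Manfredi (2026) applied to Gaussian Riesz transforms. We adapt it to the adjoint operator and to matrix-valued data.

#### A.4.1 Proof of Proposition 2

Normalize $\tau_k=1$ and put $\Psi=p\Phi$, so that $\|\nabla\Psi\|\le p$. Then $\Psi$ has a limit along every ray from the origin. Its oscillation on the sphere of radius $t$ is at most $\pi t\,p(te_1)$, which tends to zero. So all these limits equal a single $\Psi_\infty$.

Replace $\Phi$ by $(\Psi-\Psi_\infty)/p$, which leaves $\xi$ unchanged. Integration along a ray gives
$$\|\Phi(x)\|\le e^{|x|^2/2}\int_{|x|}^\infty e^{-t^2/2}dt\le\min\{\sqrt{\pi/2},\,1/|x|\}.$$
By (1), $\nabla\Phi$ is bounded as well.

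Let $X=\mu+\sigma W$ with $W$ standard Gaussian. Gaussian integration by parts gives
$$\mathbb E\,\xi_j(X)=-\mu_j\,\mathbb E\Phi(X)+(\sigma^{-1}-\sigma)\,\mathbb E[W_j\Phi(X)].$$
By the triangle and Bessel inequalities,
$$\|\mathbb E\xi(X)\|\le\big(|\mu|+|\sigma-\sigma^{-1}|\big)\big(\mathbb E|X|^{-2}\big)^{1/2}.$$
A non-central chi-squared variable stochastically dominates the central one, so $\mathbb E|X|^{-2}\le1/(\sigma^2(d-2))$. ∎

#### A.4.2 Proof of Lemma 6

Let $U$ minimize the coercive convex functional
$$\tfrac12\mathbb E\big[|\nabla U|^2+2|U|^2\big]+\lambda\,\mathbb E|U|-\mathbb E[\Sigma:U]$$
over $W^{1,2}(P;\mathbb R^{d\times d})$, and put $\Omega=\{U\ne0\}$. The optimality condition is
$$\Sigma=G+(2-L)U,\qquad|G|\le\lambda,\qquad G=\lambda U/|U|\ \text{ on }\Omega. \tag{13}$$
In particular, $U$ lies in the $L^2$ domain of $L$, which is $W^{2,2}(P)$ by (11). Hence $U$, $\nabla U$ and $\nabla^2U$ vanish almost everywhere off $\Omega$, and $G=\Sigma$ there.

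Test (13) against $U/\sqrt{|U|^2+s}$ with $s>0$. The contribution of $(2-L)U$ is non-negative, because $A\mapsto A/\sqrt{|A|^2+s}$ is the gradient of a convex function. Letting $s\to0$ gives $\lambda P(\Omega)\le\mathbb E[|\Sigma|\mathbf 1_\Omega]$. It follows that $\|G\|_1\le\|\Sigma\|_1$, and so $\|G\|_2^2\le\lambda\|\Sigma\|_1$.

For polynomial $U$, the second identity in (11) and integration by parts give
$$T(L-2)U=\sum_{i,j}(\partial_i-x_i)(\partial_j-x_j)U_{ij}.$$
This extends to $W^{2,2}(P)$ by density, as an identity in $L^2_{\rm loc}$. The right side vanishes almost everywhere off $\Omega$, so $T\Sigma=TG$ there. Therefore
$$P(|T\Sigma|>\lambda)\le P(\Omega)+\|G\|_2^2/\lambda^2\le2\|\Sigma\|_1/\lambda .$$
∎

#### A.4.3 Proof of Theorem 3

*Lower bound.* Devroye et al. (2018, Theorem 1.1) show that
$$\mathrm{TV}\big(\mathcal N(0,\sigma^2I_d),P\big)\ge\tfrac1{100}\min\{1,\sqrt d\,|1-\sigma^{-2}|\}.$$
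For $d\ge3$, take $1-\sigma^{-2}=\min\{1/2,\epsilon\sqrt{d-2}\}$. Proposition 2 then gives $\omega_P(\epsilon)\ge c\min\{1,d\epsilon\}$. For $d=2$, this follows from $\omega_P(\epsilon)\ge\epsilon$.

This settles the case $\epsilon>\min\{1/d,1/8\}$, where $d\epsilon\ge1/4$. Otherwise $\kappa\le\sqrt{\epsilon/2}\le1/4$, so $(1-\kappa)/\kappa\ge\epsilon^{-1/2}$. Theorem 1 then also gives $\omega_P(\epsilon)\ge\frac12\sqrt{d/8}\,\epsilon\log(1/\epsilon)$. Average the two bounds.

*Upper bound.* Let $\rho(Q,P)\le\epsilon$, and take $r,\Sigma,\eta$ from Lemma 2. We may assume $\eta\le1/2$, since otherwise the claim is trivial. Put $R^2=5d+4\log(1/\eta)$.

*Step 1: the tail of $Q$.* Write $u=|x|^2$ and define
$$z(u)=\frac1{1+e^{(R^2-u)/4}},\qquad\psi(u)=\frac{z(u)}{u+d},\qquad\Phi(x)=-\psi(u)\,x .$$
Then $-\psi/2\le\psi'\le\psi/4$. The Stein feature is $\xi=-\psi I_d+(\psi-2\psi')xx^\top$. It has mean zero under $P$, and $|\xi|\le\psi(\sqrt d+2u)\le2$. Hence $\mathbb E_Q\operatorname{tr}\xi\le2\eta$.

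On the other hand,
$$\operatorname{tr}\xi\ge z(u)\,\frac{u/2-d}{u+d}.$$
The right side is at least $-z(2d)\ge-\eta$ everywhere, and at least $1/8$ when $u\ge R^2$. Therefore
$$Q(|x|\ge R)\le24\eta. \tag{14}$$

*Step 2: localization.* Choose a smooth $\chi:\mathbb R^d\to[0,1]$ with $|\nabla\chi|\le1$, equal to one on $B(0,R)$ and supported in $B(0,2R)$. Let $r_s$ and $\Sigma_s$ be Euclidean mollifications at scale $s$, and put $v=\chi r_s\ge0$. By (5), with $\mathcal A_p$ acting on rows,
$$\nabla v=\mathcal A_p(\chi\Sigma_s)+V,\qquad V=\chi\Sigma_sx-\Sigma_s\nabla\chi+r_s\nabla\chi .$$
For bounded $g$, integration by parts gives
$$\mathbb E[(v-\mathbb Ev)g]=-\mathbb E[\nabla v^\top\nabla L^{-1}g]=\mathbb E[g\,T(\chi\Sigma_s)]-\mathbb E[V^\top\nabla L^{-1}g].$$
By (12), it follows that
$$v-\mathbb Ev=T(\chi\Sigma_s)+w,\qquad\|w\|_1\le\sqrt{\pi/2}\,\|V\|_1 .$$
Since $(1-v)_+\le1$, we obtain
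$$\mathbb E(1-v)_+\le|1-\mathbb Ev|+\|w\|_1+\int_0^1P\big(|T(\chi\Sigma_s)|>\lambda\big)\,d\lambda. \tag{15}$$

*Step 3: conclusion.* As $s\to0$, we have $v\to\chi r_a\le r_a$ almost everywhere. By (14), $\mathbb Ev\to\int\chi\,dQ\in[1-24\eta,1]$. By Lemma 2 and (14),
$$\limsup_{s\to0}\|\chi\Sigma_s\|_1\le\eta,\qquad\limsup_{s\to0}\|V\|_1\le(2R+25)\eta .$$
Combining (4), (15) and Lemma 6 gives
$$\mathrm{TV}(Q,P)\le24\eta+\sqrt{\pi/2}\,(2R+25)\eta+2\eta\Big(1+\log\frac1{2\eta}\Big)\le C\eta\big(\sqrt d+\log(1/\eta)\big).$$
Since $\eta=\sqrt d\,\epsilon\ge\epsilon$, this is the claimed bound. ∎

### A.5 Proof of Proposition 3

Let $g,\chi\in\mathcal C_c^\infty$ satisfy $0\le g\le\chi\le1$ and $\chi\not\equiv0$. Put $g_0=g-\chi\,\mathbb E_Pg/\mathbb E_P\chi$. Then $|g_0|\le1$, and $pg_0\in\mathcal C_c^1$ has integral zero. By Lemma 5(i), $pg_0=\operatorname{div}F$ for some $F\in\mathcal C_c^1$.

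With $f=F/p$, the kernel $f(x)f(y)^\top$ has Stein feature $\mathcal A_pf=g_0$. It is admissible unless $g_0\equiv0$, and in either case $\rho^{\rm mat}(Q,P)\ge\mathbb E_Qg_0$. Letting $\chi\uparrow1$ gives $\rho^{\rm mat}(Q,P)\ge\mathbb E_Qg-\mathbb E_Pg$. The supremum of the right side over $g$ is $\mathrm{TV}(Q,P)$.

Hence $\omega_P^{\rm mat}(\epsilon)\le\epsilon$, and $Q=(1-\epsilon)P+\epsilon\delta_0$ gives equality. When $d=1$, matrix-valued and scalar kernels coincide. ∎

## References

W. K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. *Proc. Sympos. Pure Math.*, 44, 1986.

A. Arroyo-Rabasa and A. Aussedat. Quantified rigidity of $\mathcal A$-free Young measure concentrations. arXiv:2606.16762, 2026.

R. Bañuelos and P. J. Méndez-Hernández. Space-time Brownian motion and the Beurling–Ahlfors transform. *Indiana Univ. Math. J.*, 52, 2003.

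A. Barp, F.-X. Briol, A. Duncan, M. Girolami, and L. Mackey. Minimum Stein discrepancy estimators. *NeurIPS*, 2019.

A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. *JMLR*, 25, 2024.

J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.*, 21, 1983.

J. Bourgain and H. Brezis. On the equation div $Y=f$ and application to control of phases. *J. Amer. Math. Soc.*, 16, 2003.

D. L. Burkholder. Explorations in martingale theory and its applications. *Lecture Notes in Math.*, 1464, 1991.

G. Cassese. Martingales, laminates and minimal Korn inequalities. arXiv:2512.02784, 2025.

F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851, 2026.

K. Chwialkowski, H. Strathmann, and A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

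S. Conti, D. Faraco, and F. Maggi. A new approach to counterexamples to $L^1$ estimates. *Arch. Ration. Mech. Anal.*, 175, 2005.

G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.*, 184, 2016.

C. Dellaporta, A. Barp, and F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.

L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

C. Domingo-Enrich and Y. Mroueh. Separation results between fixed-kernel and feature-learning probability metrics. arXiv:2106.05739, 2021.

S. Geiss, S. Montgomery-Smith, and E. Saksman. On singular integral and martingale transforms. *Trans. Amer. Math. Soc.*, 362, 2010.

J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

C. E. Gutiérrez and J. Manfredi. A direct obstacle proof of a dimension-free weak-type (1,1) bound for the Gaussian Riesz transforms. arXiv:2610.26478, 2026.

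P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 1964.

H. Inouzhe. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039, 2026.

K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

X. Liu and F.-X. Briol. On the robustness of kernel goodness-of-fit tests. *JMLR*, 26, 2025. arXiv:2408.05854.

X. Liu and A. Gandy. Kernel tests of equivalence. arXiv:2603.10886, 2026.

C. T. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.*, 8, 1998.

D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Ration. Mech. Anal.*, 11, 1962.

A. Osękowski. Logarithmic inequalities for second-order Riesz transforms and related Fourier multipliers. *Colloq. Math.*, 130, 2013.

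Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

A. Schrab, B. Guedj, and A. Gretton. KSD aggregated goodness-of-fit test. *NeurIPS*, 2022.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

Z. Sun and S. Zou. Kernel robust hypothesis testing. *IEEE Trans. Inform. Theory*, 69, 2023.
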